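# Loss Placement for In-Context Regression with Noisy Labels: The Minimax Gain from Next-Token Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

A foundation model for in-context learning (ICL) can be pre-trained with a loss on the final query alone, or with next-token loss at all $H+1$ positions. Counting labels suggests that the second choice needs about $H$ times fewer series. However, its general guarantees average over positions, while a forecast is made at one position. We determine the worst-case gain at that position, for regression with i.i.d. examples, bounded regression functions, Gaussian label noise and log loss. Suppose the tasks span $d\le\infty$ dimensions, their prior is arbitrary, and the model class has $2^k$ members, one of which is correct. With $M\ge\max(k,H,kH/d)$ series, the minimax excess risk under last-position loss is of order $k/M$. Under next-token loss it is smaller by the factor $H/\sqrt{\min(d,H)}$, up to logarithms, and no other use of the data does better. For rich task families the gain is therefore $\sqrt H$. The result concerns sample size, not computation, and the upper bound uses an ensemble followed by a projection. Its main tool is an inequality for Gaussian mixtures with bounded mixing distributions in $\mathbb R^d$: up to logarithms and a small additive term, relative Fisher information is at most $\sqrt d$ times the KL divergence.

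## 1. Introduction

In ICL for regression, a model reads pairs $(\mathbf x_1,y_1),\dots,(\mathbf x_H,y_H)$ from a new series and forecasts $y_{H+1}$ at the covariate $\mathbf x_{H+1}$. The dependence of $y$ on $\mathbf x$ varies between series. Pre-training on $M$ series teaches the model which dependences to expect.

The layout of the tokens determines where the pre-training loss can be placed. Anonymous (n.d.) observes that the Aligned layout, which stores $\mathbf x_t$ and $y_t$ together, admits a loss only at the final query. That work introduces shifted causal attention (SCA) to allow a loss at every position. Its first research question is whether this accelerates pre-training, and its experiments show a slight gain.

We study the statistical form of this question: how many series does each placement need for a given accuracy at position $H+1$? The difficulty is that different positions pose different prediction problems. Next-token loss controls the sum of their errors, and the whole sum could lie at the last position. Without label noise this does happen (Section 4).

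We show that Gaussian noise prevents it for bounded regression functions and i.i.d. examples. For any two priors on a $d$-dimensional task family, the error at position $H+1$ is at most about $\sqrt{\min(d,H)}/H$ times the summed excess log loss. This fraction is attained. Thus, in the minimax sense and up to logarithms, one series with next-token loss is worth

$$\frac{H}{\sqrt{\min(d,H)}}$$

series with last-position loss (Theorem 3.1). The upper bound holds at all context lengths at once, and extends to misspecified model classes (Theorem 3.2).

## 2. Related Work

Garg et al. (2022) train transformers for regression with a loss on every example. Analyses of pre-training usually keep only the last one (Zhang et al., 2024; Wu et al., 2024; Lu et al., 2025). D'Angelo & Flammarion (2026) note that a loss at all positions can force a small model to compromise between context lengths. The view of ICL as Bayesian prediction (Müller et al., 2022) yields general bounds for next-token loss, such as those of Jeon et al. (2024). Like the classical bounds of Barron (1987) and Yang & Barron (1999), these are averages over positions. We use their ensemble argument, together with the projection theorem of Csiszár (1975). The new step is the passage from the sum to one position.

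The closest inequalities to ours come from empirical Bayes. Jiang & Zhang (2009) bound the error of a regularized score of a Gaussian mixture by the squared Hellinger distance, up to logarithms. Chen & Wu (2026) sharpen the logarithms in one dimension by polynomial approximation. The multivariate versions (Saha & Guntuboyina, 2020; Wibisono et al., 2024) lose a factor at least linear in the dimension. We work with KL divergence and obtain the optimal power $\sqrt d$. Our lower bound uses random codes at capacity. The width of their decoding transition is the channel dispersion phenomenon (Polyanskiy et al., 2010).

## 3. Loss Placement for In-Context Regression

A series has an observed static covariate $j$ from a countable set, such as a store identifier. Its covariates $\mathbf x_1,\dots,\mathbf x_{H+1}$ are i.i.d. given $j$. The law of all covariates is known. A task $w$ is drawn from an unknown prior $\pi(\cdot\mid j)$, independently of the $\mathbf x_t$ given $j$, and

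$$y_t=f_w(\mathbf x_t)+\eta_t,\qquad \eta_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).$$

Here $w$ ranges over a compact metric space, $f_w(\mathbf x)$ is continuous in $w$, and $|f_w|\le B$. The functions $f_w$ span a space of dimension at most $d\in\{1,2,\dots,\infty\}$. Linear functions and two-layer networks with bounded weights and inputs are examples.

The Bayes forecast from $t$ examples is $\hat y_t^\pi=\mathbb E[y_{t+1}\mid j,X_{1:t+1},Y_{1:t}]$. The excess risk of another forecast $\hat y$ is $\mathbb E(\hat y-\hat y^\pi_t)^2$. We write

$$\rho_t=\frac{\sqrt{\min(d,t)}}{t}.$$

### 3.1. Two Placements of the Loss

A causal model $g$ outputs positive densities $g_t(y_t)=g(y_t\mid j,X_{1:t},Y_{1:t-1})$. With the covariate law, these define a law $P_g$ of a series. A prior $\pi$ defines the *Bayes model* $P_\pi$. We fix a class $\mathcal G$ of at most $2^k$ causal models, for instance the transformers of one architecture whose weights fit in $k$ bits.

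For each of $M$ independent series and each $g\in\mathcal G$, the learner receives one number.

1. **Last position**, as in the Aligned layout: $-\log g_{H+1}(y_{H+1})$.
2. **All positions**, as in the Interleaved, Lagged and SCA layouts: $-\sum_{t=1}^{H+1}\log g_t(y_t)$.

The learner knows $\mathcal G$, the task family and the covariate law. It may process the losses in any way and return any forecaster.

For each placement, take the best learner's largest expected excess risk at context length $H$, over the priors whose Bayes model is in $\mathcal G$. Let $R_{\rm last}$ and $R_{\rm all}$ be the suprema of these values over all covariate laws, task families and classes with the given $B,d,k$.

**Theorem 3.1.** *There are constants $c,C>0$ depending only on $B$ such that, for all $k,H\ge1$ and $d\le\infty$:*

*(a) If $M\ge\max(k,H,kH/d)$, then*
$$c\,\frac kM\le R_{\rm last}\le C\,\frac kM .$$

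*(b) If $M\ge k$, then*
$$c\,\rho_H\,\frac kM\le R_{\rm all}\le C\,\rho_H\,\frac kM\,\log^2(eMH).$$

*The lower bound in (b) holds even for learners that see the complete training series and their tasks. (Proof in Appendix)*

The condition in (a) says that $k/M\le\min(1,d/H,k/H)$. Some such condition is needed, because a forecaster can also learn from its own context.

### 3.2. A Guarantee at Every Context Length

The learner for part (b) has two steps. Only the first uses data.

1. **Ensemble.** For $m=0,\dots,M$, weight each $g$ in proportion to $e^{-\Lambda}$, where $\Lambda$ is its total next-token loss on the first $m$ series. Let $\bar P_m$ be the resulting mixture of the $P_g$, and let $\bar P$ be the average of $\bar P_0,\dots,\bar P_M$.
2. **Projection.** For each $j$, choose the prior $\hat\pi(\cdot\mid j)$ to minimize $\mathrm{KL}\big(P_{\hat\pi}(\cdot\mid j)\,\|\,\bar P(\cdot\mid j)\big)$. Forecast with $\hat y_t^{\hat\pi}$.

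No member of $\mathcal G$ has to be correct, or even a Bayes model.

**Theorem 3.2.** *In the setting above, let $\pi$ be any prior with $\varepsilon=\min_{g\in\mathcal G}\mathrm{KL}(P_\pi\|P_g)<\infty$. For every $1\le t\le H$,*

$$\mathbb E\big(\hat y_t^{\hat\pi}-\hat y_t^{\pi}\big)^2\le C\,\rho_t\Big(\varepsilon+\frac kM\Big)\log^2(eMH),$$

*where $C$ depends only on $B$. (Proof in Appendix)*

### 3.3. From the Summed Loss to One Position

Given the covariates, the labels follow a Gaussian mixture. By exchangeability, the error at one position is at most a constant times $1/H$ times the relative Fisher information

$$I(p\|q)=\int p\,\|\nabla\log(p/q)\|^2 .$$

This is twice the rate at which added noise reduces $\mathrm{KL}(p\|q)$. In $d$ dimensions, a change of $1/\sqrt d$ in the noise variance is barely detectable. The next theorem shows that the divergence cannot decay on a much shorter scale, even when it is already small.

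**Theorem 3.3.** *Let $p=\mu*\mathcal N(0,I_d)$ and $q=\nu*\mathcal N(0,I_d)$, where $\mu,\nu$ are supported in the ball of radius $R$ about the origin. For an absolute constant $C$ and every $L\ge1$,*

$$I(p\|q)\le C\,L^{3/2}\sqrt{d+L}\,\Big(\mathrm{KL}(p\|q)+(R^2+d)e^{-L}\Big).$$

*(Proof in Appendix)*

The power $\sqrt d$ is optimal (Appendix A.4). The same argument applies to general tokens, including discrete ones.

**Theorem 3.4.** *Let $P,Q$ be mixtures of i.i.d. sequences whose one-token densities, relative to a fixed probability measure, take values in $[1/A,A]$. Let $D_n$ be the KL divergence between the laws of their first $n$ tokens. For every $L\ge1$, the excess log loss at position $n$ satisfies*

$$D_n-D_{n-1}\le \frac{C L^2}{\sqrt n}\big(D_n+ne^{-L}\big),$$

*where $C$ depends only on $A$. (Proof in Appendix)*

## 4. Discussion

We address three questions about the assumptions.

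**1. When does plain loss minimization suffice?** If the last position has its own free parameters, the summed loss decouples and its minimizer gains nothing there. The projection is what ties the positions together.

Neither step is needed if $\mathcal G$ contains the truth and consists of Bayes models whose priors have density ratios at most $A$. A model at squared Hellinger distance $h^2$ from the truth fits the data at least as well as the truth with probability at most $e^{-Mh^2/2}$. A union bound gives $\mathbb Eh^2\le Ck/M$ for the minimizer, and bounded ratios give $\mathrm{KL}\le C_Ah^2$. Lemma A.2 then gives the upper bound of Theorem 3.1(b), with a constant depending also on $A$. The class in our lower bound for (b) is of this kind, with $A=2$.

**2. Are Gaussian covariates covered?** The upper bound extends to $f_w(\mathbf x)=\langle w,\mathbf x\rangle$ with $\mathbf x\sim\mathcal N(0,I_d)$, $\|w\|\le B$ and $H\ge2d$. Let $X$ be the design matrix of the context. The scores of two Bayes models differ by $X(\hat w-\hat w')$, where $\hat w,\hat w'$ are their posterior means. Moreover $X^\top X\succeq cHI$ except with probability $e^{-cH}$, and $\mathbb E\|X\|^2\le CH$ (Davidson & Szarek, 2001). Theorem 3.3 with $R=B\|X\|$ now replaces Lemma A.2. It gives Theorem 3.2 at $t=H$, with an added term $4B^2e^{-cH}$.

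**3. Are noise and i.i.d. examples needed?** Without noise, take $f(x)=sx^H+r(x)$ over a large finite field, where $s\in\{0,1\}$ and $r$ is a uniform polynomial of degree below $H$. The first $H$ examples are independent of $s$. Two priors for $s$ therefore differ only at the last position. The same happens for a stationary Gaussian series whose only unknown is its correlation at lag $H$.

## 5. Conclusion

For bounded regression with Gaussian noise and i.i.d. examples, next-token log loss improves the minimax excess risk over last-position log loss by $H/\sqrt{\min(d,H)}$, up to logarithms, in the range of Theorem 3.1. This gives a statistical reason to prefer designs such as SCA, and shows that counting labels overstates their guaranteed benefit when $d$ is large. We have not shown that gradient descent on an unconstrained transformer attains this gain, or that squared training loss does.

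## References

Anonymous. Transformer designs for in-context learning in foundation models for time series forecasting with covariates. Manuscript, n.d.

Barron, A. R. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 1987.

Chen, J. and Wu, Y. Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. Preprint, 2026.

Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

D'Angelo, F. and Flammarion, N. Transformers learn latent mixture models in-context via mirror descent. arXiv:2604.10848, 2026.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

Garg, S., Tsipras, D., Liang, P., and Valiant, G. What can transformers learn in-context? A case study of simple function classes. In *NeurIPS*, 2022.

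Jeon, H. J., Lee, J. D., Lei, Q., and Van Roy, B. An information-theoretic analysis of in-context learning. arXiv:2401.15530, 2024.

Jiang, W. and Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 2009.

Lu, Y. M., Letey, M., Zavatone-Veth, J. A., Maiti, A., and Pehlevan, C. Asymptotic theory of in-context learning by linear attention. *PNAS*, 2025.

Müller, S., Hollmann, N., Pineda Arango, S., Grabocka, J., and Hutter, F. Transformers can do Bayesian inference. In *ICLR*, 2022.

Polyanskiy, Y., Poor, H. V., and Verdú, S. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 2010.

Saha, S. and Guntuboyina, A. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Annals of Statistics*, 2020.

Wibisono, A., Wu, Y., and Yang, K. Y. Optimal score estimation via empirical Bayes smoothing. In *COLT*, 2024.

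Wu, J., Zou, D., Chen, Z., Braverman, V., Gu, Q., and Bartlett, P. L. How many pretraining tasks are needed for in-context learning of linear regression? In *ICLR*, 2024.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

Zhang, R., Frei, S., and Bartlett, P. L. Trained transformers learn linear models in-context. *JMLR*, 2024.

## A. Theoretical results

Constants $c,C>0$ may change from line to line. They are absolute in Lemma A.1 and Theorem 3.3, and may depend on $A$ or $B$ elsewhere.

### A.1. How fast noise can reduce a divergence

Let $K(y\mid\theta)>0$ be a family of densities. Let $\ell_z(\theta,y)$ be analytic in the complex variable $|z|<1$, with $\ell_0=1$. Primes denote derivatives in $z$. Assume that, for some $v\ge1$:

(i) For each $t\in[0,1/16]$, a single Markov kernel carries $K(\cdot\mid\theta)$ to $\ell_tK(\cdot\mid\theta)$ for all $\theta$.

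(ii) Under every $K(\cdot\mid\theta)$,
$$\mathbb E|\ell_z|^s\le e^{vs^2|z|^2}\quad(s\ge1,\ s|z|\le\tfrac12),\qquad \mathbb Ee^{s\ell_0'}\le e^{vs^2}\quad(|s|\le\tfrac12).$$

For two priors $\mu,\nu$, put $p_z=\int\ell_zK\,d\mu$ and $q_z=\int\ell_zK\,d\nu$. Write $p=p_0$, $q=q_0$, and

$$h=\log(p/q),\qquad a=p_0'/p,\qquad b=q_0'/q,\qquad D=\mathrm{KL}(p\|q).$$

**Lemma A.1.** *If $h\in L^2(p)$, then for every $L\ge1$,*

$$\mathbb E_p[b-ah]\le CL^{3/2}\sqrt{v+L}\,\Big(D+(1+\|h\|_{L^2(p)})e^{-L}\Big).$$

Remark: The left side is the rate at which $\mathrm{KL}(p_t\|q_t)$ decreases at $t=0$.

*Proof.* Set $\kappa=\sqrt{(v+L)L}$ and $s_0=L/(2\kappa)\le1/2$. The functions $a,b$ are posterior means of $\ell_0'$. By (ii) and Jensen's inequality, $\mathbb E_qb=0$ and

$$\mathbb E_pe^{\pm s_0a}\le e^{L/4},\qquad \mathbb E_qe^{\pm s_0b}\le e^{L/4}.\tag{1}$$

Let $m=p+q$, and define

$$\phi_z=\frac{p_z-q_z}{m},\qquad \omega=\frac{(p-q)^2}{m},\qquad \Delta=\int\omega,\qquad \psi=h-2\tanh(h/2).$$

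Since $\phi_0=\tanh(h/2)$ and $m\phi_0'=ap-bq$, we have

$$\mathbb E_p[b-ah]=-\mathbb E_p[a\psi]+\int b\,\omega-2\int\phi_0\phi_0'\,m.\tag{2}$$

Indeed, the terms in $a$ on the right sum to $-\mathbb E_p[ah]$, and those in $b$ sum to $\int b\phi_0m=\int b(p-q)=\mathbb E_pb$.

Let $F=h+e^{-h}-1\ge0$, so that $\mathbb E_pF=D$. Note that $\omega=p(1-e^{-h})^2/(1+e^{-h})$. Comparing the functions of $h$ near $0$ and $\pm\infty$ gives

$$|\psi|\le CF,\qquad (1+h_+)\,\omega\le CpF.\tag{3}$$

In particular $\Delta\le CD$. We bound the three terms of (2) in turn.

*First term.* By (1),

$$\mathbb E_p(|a|-6\kappa)_+^2\le 2s_0^{-2}\,\mathbb E_pe^{s_0|a|-3L}\le16\kappa^2e^{-2L}.$$

Using (3), $|\psi|\le|h|$ and Cauchy–Schwarz,

$$\mathbb E_p|a\psi|\le C\kappa\big(D+\|h\|_{L^2(p)}e^{-L}\big).$$

*Second term.* Young's inequality states that $rx\le r\log r-r+e^x$ for $r\ge0$. Apply it with $r=\omega/q\le e^{h_+}$ and $x=s_0|b|-2L$, and integrate against $q$. By (1) and (3),

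$$s_0\int |b|\,\omega\le\int(2L+h_+)\,\omega+2e^{-L}\le CLD+2e^{-L}.$$

Thus $\int|b|\,\omega\le C\kappa(D+e^{-L})$.

*Third term.* Let $\|\cdot\|$ be the norm of $L^2(m)$, so that $\|\phi_0\|^2=\Delta$. Put $\delta=L/(16\kappa)\le1/16$ and

$$\Phi(z)=e^{-Lz/(2\delta)}\phi_z.$$

By (ii) with $s=2$ and Jensen's inequality, $\|\phi_z\|^2\le2e^{L/4}$ for $|z|\le4\delta$. Hence $\Phi$ is an analytic $L^2(m)$-valued function on $|z|<4\delta$, with norm at most $2e^{3L}$.

We next show that $\Phi$ is small on $[0,\delta]$. Fix $0<t\le\delta$, and let $r_t=(p_t+q_t)/m$, so that $|\phi_t|\le r_t$. The quantity $\Delta$ is an $f$-divergence, so (i) and data processing give

$$\int\frac{\phi_t^2}{r_t}\,m=\int\frac{(p_t-q_t)^2}{p_t+q_t}\le\Delta.$$

Now use (ii) with $s=4\delta/t\ge4$:

$$\int_{r_t>e^{Lt/\delta}}r_t^2\,m\le e^{-(s-2)Lt/\delta}\int r_t^s\,m\le2e^{-2L+16v\delta^2}\le2e^{-L}.$$

Together these give $\|\phi_t\|^2\le e^{Lt/\delta}\Delta+2e^{-L}$, and so $\|\Phi(t)\|^2\le\Delta+2e^{-L}$.

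Let $T$ be the Taylor polynomial of $\Phi$ at $0$ of degree $J=\lceil3L\rceil$. By Cauchy's estimates, $\|T-\Phi\|\le e^{3L}4^{-J}\le e^{-L}$ on $[0,\delta]$. Markov's inequality for polynomials gives

$$\|T'(0)\|\le\frac{2J^2}{\delta}\max_{0\le t\le\delta}\|T(t)\|.$$

It holds for vector coefficients by pairing with a unit vector. Since $\phi_0'=T'(0)+8\kappa\phi_0$, we obtain $\|\phi_0'\|\le CL\kappa\sqrt{\Delta+e^{-L}}$. By Cauchy–Schwarz, the third term is at most $CL\kappa(D+e^{-L})$.

Adding the three bounds proves the lemma, because $L\kappa=L^{3/2}\sqrt{v+L}$. □

### A.2. Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Take $K(\cdot\mid\theta)=\mathcal N(\theta,I_d)$ and

$$\ell_z=(1-z)^{d/2}\exp\big(z\|y-\theta\|^2/2\big).$$

Then $\ell_tK$ is $\mathcal N(\theta,(1-t)^{-1}I_d)$, which is obtained by adding independent noise. This gives (i). Direct integration gives

$$\mathbb E|\ell_z|^s=|1-z|^{sd/2}(1-s\operatorname{Re}z)^{-d/2},\qquad \mathbb Ee^{s\ell_0'}=e^{-sd/2}(1-s)^{-d/2}.$$

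We have $\log|1-z|\le-\operatorname{Re}z+|z|^2/2$, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. These give (ii) with $v=d$.

By the heat equation, $p_0'$ and $q_0'$ are half the Laplacians of $p$ and $q$. Integration by parts therefore gives

$$2\,\mathbb E_p[b-ah]=-\int\nabla q\cdot\nabla e^h+\int\nabla p\cdot\nabla h=I(p\|q).$$

Boundary terms vanish because $p$ has Gaussian tails and the scores grow at most linearly. Finally, $|h(y)|\le2R\|y\|+R^2/2$, so $\|h\|_{L^2(p)}\le4(R^2+d)$. Apply Lemma A.1. □

*Proof of Theorem 3.4.* Let $k_\theta$ be the one-token density and $K=\prod_{i\le n}k_\theta(y_i)$. Put

$$\zeta_i=A^{-1}\big(1/k_\theta(y_i)-1\big),\qquad \ell_z=\prod_{i\le n}(1+z\zeta_i).$$

The density $\ell_tK$ arises by independently replacing each token, with probability $t/A$, by a draw from the reference measure. This gives (i). Under $K$, the $\zeta_i$ are independent, centered and lie in $[-1,1]$. Since $|1+z\zeta_i|\le\exp(\zeta_i\operatorname{Re}z+|z|^2/2)$, Hoeffding's lemma gives (ii) with $v=n$. Also $|h|\le2n\log A$.

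Let $p_{-i},q_{-i}$ be the marginal densities without token $i$. Then $p_0'=A^{-1}\sum_i(p_{-i}-p)$, and likewise for $q$. Therefore

$$A\,\mathbb E_p[b-ah]=\sum_{i=1}^n\Big(D_n-\int p_{-i}h+\int q_{-i}e^h-1\Big)\ge n(D_n-D_{n-1}).$$

The last step is Young's inequality with $r=p_{-i}/q_{-i}$ and $x=h$. Apply Lemma A.1 and use $n+L\le2nL$. □

### A.3. Upper bounds

**Lemma A.2.** *For any priors $\pi,\pi'$, any $1\le t\le H$ and any $L\ge1$,*

$$\mathbb E_{P_\pi}\big(\hat y_t^\pi-\hat y_t^{\pi'}\big)^2\le C\rho_tL^2\big(\mathrm{KL}(P_\pi\|P_{\pi'})+te^{-L}\big).$$

*Proof.* We begin in one dimension. Let $p,q$ be mixtures of $\mathcal N(\theta,1)$ over $|\theta|\le B$, with means $\bar p,\bar q$. The Stein kernel of $q$ is

$$\tau(y)=\frac1{q(y)}\int_y^\infty(u-\bar q)\,q(u)\,du\ \ge0.$$

For $s\ge0$ we have $q(y+s)/q(y)\le e^{-s(y-B)-s^2/2}$. Hence, for $y\ge\bar q$,

$$\tau(y)\le\int_0^\infty(y+s+B)\,e^{-s(y-B)-s^2/2}\,ds\le1+2B\sqrt{2\pi}\,e^{2B^2}.$$

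Reflection gives the same bound for $y\le\bar q$. Integration by parts gives $\bar p-\bar q=\mathbb E_p[\tau\,\partial_y\log(p/q)]$, so

$$(\bar p-\bar q)^2\le C\,I(p\|q).\tag{4}$$

Now let $n=t+1$ and condition on $j$ and $X_{1:n}$. Let $p,q$ be the densities of $Y_{1:n}$ under the two priors, and $h=\log(p/q)$. The vectors $(f_w(\mathbf x_i))_{i\le n}$ have norm at most $B\sqrt n$ and lie in a subspace of dimension $r=\min(d,n)$. The component of $Y_{1:n}$ orthogonal to it is independent standard Gaussian under both laws. Theorem 3.3 in dimension $r$ gives

$$\sum_{i=1}^n\mathbb E_p(\partial_ih)^2\le C\sqrt r\,L^2\big(\mathrm{KL}(p\|q)+ne^{-L}\big).$$

Average over the covariates. The average of $\mathrm{KL}(p\|q)$ is at most $\mathrm{KL}(P_\pi\|P_{\pi'})$. By exchangeability of the examples, the $n$ terms on the left have equal averages.

Finally, $\partial_nh$ is the derivative of the log ratio of the conditional densities of $y_n$ given $Y_{1:t}$. These are one-dimensional mixtures as above, with means $\hat y_t^\pi$ and $\hat y_t^{\pi'}$. Apply (4), and note that $\sqrt r/n\le\sqrt2\,\rho_t$. □

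*Proof of Theorem 3.2.* The mixtures $\bar P_m$ are the successive conditional laws of $|\mathcal G|^{-1}\sum_gP_g^{\otimes(M+1)}$. By convexity and the chain rule,

$$\mathbb E\,\mathrm{KL}(P_\pi\|\bar P)\le\frac1{M+1}\,\mathrm{KL}\Big(P_\pi^{\otimes(M+1)}\,\Big\|\,\frac1{|\mathcal G|}\sum_gP_g^{\otimes(M+1)}\Big)\le\varepsilon+\frac{k}{M}.\tag{5}$$

We use the following result of Csiszár (1975, Theorems 2.1 and 2.2). Let $\mathcal C$ be a convex set of laws that is closed in total variation and has a member of finite divergence from $\bar P$. Then $\mathrm{KL}(\cdot\|\bar P)$ has a minimizer $Q\in\mathcal C$, and

$$\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|\bar P)\le\mathrm{KL}(P\|\bar P)\qquad\text{for all }P\in\mathcal C.$$

For fixed $j$, let $\mathcal C$ be the convex set of Bayes models. The priors form a weakly compact set. By Scheffé's lemma, weak convergence of priors implies convergence of their models in total variation. Thus $\mathcal C$ is closed.

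Applying the result for each $j$ and averaging gives $\mathrm{KL}(P_\pi\|P_{\hat\pi})\le\mathrm{KL}(P_\pi\|\bar P)$. Now use (5) and Lemma A.2 with $L=\log(eMH)$. □

*Upper bounds in Theorem 3.1.* Part (b) is Theorem 3.2 with $\varepsilon=0$.

For (a), discard the members of $\mathcal G$ that are not Bayes models. Form the same ensemble of last-position densities, using last-position losses. The argument for (5) bounds its expected conditional KL divergence by $k/M$. Each density it outputs is a mixture of $\mathcal N(\theta,1)$ over $|\theta|\le B$, and so is sub-Gaussian with variance proxy $1+B^2$. By the variational formula for KL divergence, the squared error of its mean is at most $2(1+B^2)$ times that divergence. □

### A.4. Lower bounds

Let $\beta=\min(B,1)$. We use Assouad's method in the following two-point form. Suppose two hypotheses have observation laws with KL divergence at most $1/2$, and targets at distance $\Delta$ in a Hilbert space. Their total variation distance is at most $1/2$ by Pinsker's inequality. Hence every estimator has mean squared error at least $\Delta^2/8$, on average over the two.

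*Lower bound in Theorem 3.1(a).* Put $d'=\min(d,k)$. Let $j$ be uniform on $\lfloor k/d'\rfloor$ values and $\mathbf x$ uniform on $[d']$. The number $k'$ of pairs $(j,i)$ lies in $[k/2,k]$.

For $s\in\{\pm1\}^{k'}$, let the task given $j$ be the fixed function $f(i)=\gamma s_{j,i}$, where $\gamma^2=\beta^2k/(16M)$. Let $\mathcal G$ consist of these $2^{k'}$ models. Their last-position losses depend only on $(j,\mathbf x_{H+1},y_{H+1})$.

Condition on the test series having static covariate $j$ and query $i$. The forecast is then a function of $M$ such triples and $H$ context examples. Flipping $s_{j,i}$ changes their law by a KL divergence of

$$2\gamma^2\Big(\frac M{k'}+\frac H{d'}\Big)\le\frac{6\gamma^2M}{k}\le\frac12,$$

where we used $M\ge\max(H,kH/d)$. It changes the target by $2\gamma$. Averaging over $s$ and $(j,i)$ gives excess risk at least $\gamma^2/2$. □

For part (b), we need two close priors whose forecasts differ as much as possible. Replacing $d$ by $\min(d,H)$, assume $d\le H$. Let $\mathbf x$ be uniform on $[d]$, and let

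$$f_w(i)=w_i,\qquad w\in\{\pm\gamma\}^d,\qquad \gamma=\beta\sqrt{d/H}.$$

Write $\nu$ for the uniform prior on this cube.

**Lemma A.3.** *There is a prior $\mu$ on the cube such that, for every $0<u\le1/3$, the priors $\pi^\pm=\frac{1\pm u}2\mu+\frac{1\mp u}2\nu$ satisfy*

$$\mathbb E_{P_\mu}\big(\hat y_H^{\pi^+}-\hat y_H^{\pi^-}\big)^2\ge c\,u^2\,\frac{\sqrt d}{H}.$$

*Proof.* For a context of $H$ examples, put $\lambda_i=\gamma\sum_{t:\mathbf x_t=i}y_t$. The likelihood of $w$, divided by its average under $\nu$, is

$$\Lambda(w)=\prod_{i=1}^d\frac{e^{\lambda_iw_i/\gamma}}{\cosh\lambda_i}.$$

The posterior under $\nu$ is a product measure with mean $\bar w_i=\gamma\tanh\lambda_i$.

Draw $w^1\sim\nu$ and generate the context from it. Then

$$\log\Lambda(w^1)=\sum_{i=1}^d\chi\Big(\sum_{t:\mathbf x_t=i}(\gamma^2+\gamma\xi_t)\Big),\qquad \chi(s)=s-\log\cosh s,$$

where the $\xi_t$ are i.i.d. standard normal and independent of the covariates. Since $\chi$ is 2-Lipschitz, the Efron–Stein inequality bounds the variance by $4H(\gamma^4+\gamma^2)\le8d$. Also

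$$\mathbb E[1/\Lambda(w^1)]=1,\qquad \mathbb E\sum_i|\lambda_i|\le\gamma^2H+\gamma\sqrt{dH}\le2d.$$

By Chebyshev's and Markov's inequalities, with probability at least $5/8$ we have

$$|\log\Lambda(w^1)-\mathbb E\log\Lambda(w^1)|\le8\sqrt d,\qquad \Lambda(w^1)\ge\tfrac18,\qquad \sum_i|\lambda_i|\le16d.$$

The last condition gives $|\lambda_i|\le32$ for at least half of the coordinates. Thus $\|w^1-\bar w\|\ge c_0\gamma\sqrt d$ for an absolute $c_0\in(0,1)$. The first two confine $\Lambda(w^1)$ to $O(\sqrt d)$ dyadic intervals. Hence there is a deterministic $T\ge1/8$ for which the event

$$E=\big\{T\le\Lambda(w^1)<2T,\ \ \|w^1-\bar w\|\ge c_0\gamma\sqrt d\big\}$$

has probability at least $c/\sqrt d$.

Set $N=\lceil c_0T/8\rceil$, so that $1/16\le T/N\le8/c_0$. Draw $w^2,\dots,w^N$ independently from $\nu$, and let $\mu$ be uniform on the list $w^1,\dots,w^N$. Define

$$Z=\frac1N\sum_{l=1}^N\Lambda(w^l),\qquad V=\frac1N\sum_{l=1}^N\Lambda(w^l)(w^l-\bar w).$$

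Condition on $w^1$ and a context for which $E$ holds. Let $\mathbf e$ be the unit vector along $w^1-\bar w$. For $l\ge2$,

$$\mathbb E\Lambda(w^l)=1,\qquad \mathbb E\big[\Lambda(w^l)\,|\langle w^l-\bar w,\mathbf e\rangle|\big]\le\gamma,$$

because the posterior covariance is at most $\gamma^2I$. Since $N-1\le c_0T/8$, Markov's inequality shows that, with conditional probability at least $1/2$,

$$\sum_{l\ge2}\Lambda(w^l)\le T,\qquad \sum_{l\ge2}\Lambda(w^l)\,|\langle w^l-\bar w,\mathbf e\rangle|\le\frac{c_0\gamma T}{2}.$$

In that case $Z\le3T/N\le C$ and $\|V\|\ge(T/N)\,c_0\gamma\sqrt d/2\ge c\gamma\sqrt d$. Therefore

$$\mathbb E\,\frac{\|V\|^2}{d(1+Z)^4}\ge\frac{c\gamma^2}{\sqrt d}=c\beta^2\frac{\sqrt d}{H}.\tag{6}$$

By symmetry of the list, this expectation is unchanged if the context is generated from a uniformly chosen entry. So some fixed list satisfies (6) under $P_\mu$.

Under the prior $\alpha\mu+(1-\alpha)\nu$, the posterior mean is $\bar w+\alpha V/(\alpha Z+1-\alpha)$. For $\alpha_\pm=(1\pm u)/2$, the two means differ by

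$$\frac{uV}{(\alpha_+Z+1-\alpha_+)(\alpha_-Z+1-\alpha_-)},$$

which has norm at least $u\|V\|/(1+Z)^2$. The query selects a uniform coordinate, so (6) proves the lemma. □

Remark: Take $H=d$, $B=1$ and $u=1/3$. We have $\mathrm{KL}(\pi^+\|\pi^-)\le1$ and $P_{\pi^+}\ge P_\mu/3$. Lemma A.3, inequality (4) and exchangeability then give, for some value of the covariates, Gaussian mixtures in $\mathbb R^d$ with $R^2\le d+1$, $\mathrm{KL}\le1$ and $I\ge c\sqrt d$. So the power of $d$ in Theorem 3.3 cannot be lowered.

*Lower bound in Theorem 3.1(b).* Let $j$ be uniform on $[k]$, and take $u^2=k/(9M)$. For $s\in\{+,-\}^k$, use the prior $\pi^{s_j}$ given $j$. Let $\mathcal G$ consist of these $2^k$ Bayes models.

Reveal to the learner all training series, their tasks, and whether each task came from $\mu$ or $\nu$. Flipping $s_j$ changes the law of this information by a KL divergence of

$$\frac Mk\,u\log\frac{1+u}{1-u}\le\frac{3u^2M}{k}=\frac13.$$

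Given $j$, the law of the test series dominates $P_\mu/3$ under either sign. Apply the two-point bound in $L^2(P_\mu)$ to the learned forecaster restricted to this $j$. By Lemma A.3, its excess risk given $j$, averaged over $s_j$, is at least $cu^2\sqrt d/H$. Averaging over $j$ and the other signs gives

$$R_{\rm all}\ge c\,\rho_H\,\frac kM .$$

This completes the proof of Theorem 3.1. □
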